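# The Worst-Case Rate of Projected Gradient Descent for Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nießen and Müller bounded the average empirical loss of projected gradient descent for shallow physics-informed neural networks for the Poisson equation by $\mathcal O(1/\sqrt T+1/\sqrt m+\epsilon)$, for arbitrary integration points. Here $T$ is the number of steps, $m$ the width and $\epsilon$ an approximation error. We improve this to $\mathcal O(1/(\eta T)+1/m+\epsilon^2)$ for small step sizes $\eta$, and prove that the first two terms are optimal in the worst case. The lower bound holds in dimension $d\ge3$ for a class of analytic activations that includes $\tanh$. We construct a realizable problem on the unit ball and, for every fixed projection radius, large $m$ and small $\eta$, a periodic sequence of integration points that is independent of the initialization. With high probability, the average loss over every period is at least $c/m$. If the radius is larger than realizability requires, this is not an approximation error: the width term is superpolynomially small for the linearized network, and without the projection it is absent up to time $\eta T=m^{2-\zeta}$, for any fixed $\zeta>0$.

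## 1. Introduction

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation by minimizing its squared residual at finitely many integration points [17]. Unlike the data in supervised learning, these points are chosen by the user, and they are often moved or resampled during training. It is therefore natural to ask for guarantees that hold however they are chosen.

Nießen and Müller [16, Theorem 6] gave such a guarantee for the Poisson equation. They train a shallow network of width $m$ for $T$ steps of size $1/\sqrt T$ and project each neuron onto a ball of radius $p/\sqrt m$ around its initial value. Up to a logarithm, the average empirical loss is $\mathcal O(1/\sqrt T+1/\sqrt m+\epsilon_p)$, where $\epsilon_p$ is the approximation error at infinite width.

Their width term comes from two estimates, a Monte Carlo approximation and a linearization. One may suspect that both become negligible when the activation is analytic and the radius is generous. We show that this is true of the first and false of the second. The nonlinearity and the projection can together erase what the network learns, for all time.

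### Contributions

- For small step sizes $\eta$, we prove the bound $\mathcal O(1/(\eta T)+1/m+\epsilon_p^2)$ simultaneously for all sequences of integration points, see Theorem 2. This is a short refinement of the argument in [16].
- Our main result is the matching lower bound in Theorem 8. Let $d\ge3$, and let the activation be analytic, with bounded first four derivatives and $(\sigma''(0),\sigma'''(0))\ne(0,0)$. There is a realizable problem such that, for every fixed $p$, large $m$ and small $\eta$, a deterministic periodic sequence of points keeps the average loss over every period above $c/m$ with high probability. For the step size of [16], the worst-case rate on this problem is thus of exact order $1/\sqrt T+1/m$ when $p\ge 1$, see Corollary 9.
- Theorem 11 identifies the cause, for analytic activations, large widths, small steps and solutions that are realizable with a radius smaller than $p$. Some admissible network has loss $\mathcal O(m^{-2})$ at all points, and the linearized algorithm has a superpolynomially small width term. Without the projection, the average loss is $\mathcal O(1/(\eta T))$ for all sequences of points, as long as $\eta T\le m^{2-\zeta}$ with $\zeta>0$ fixed.

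These results concern the empirical loss in the worst case over integration points. The lower bound makes no claim about independent uniform sampling.

### Related works

The Lyapunov analysis in [16] follows Ji and Telgarsky [12]. Neuron-wise projections are also used in [5], and [13] surveys error analyses for PINNs. Chen, Minasyan, Lee and Hazan [6] prove the regret bound $\mathcal O(\sqrt T+T/\sqrt m)$ for shallow networks projected onto a Frobenius ball. These are upper bounds. Boix-Adserà and Littwin [3] give tight conditions for the linearization to be accurate under gradient flow on a fixed loss.

The closest lower bounds come from online learning. Ghai, Lu and Hazan [11] obtain sublinear regret for gradient descent on reparameterized convex losses under a compatibility condition. Barakat et al. [2] show that without this condition an adaptive choice of linear losses can force linear regret, by driving the iterates around a loop. Soleymani, Farina and Jaillet [18] use loops in a similar way for regret against deviation maps. Our example also uses a loop. However, the right-hand side is fixed and realizable, so the gradients cannot be prescribed. The points do not react to the iterates, and the bound has the sharp order in the width. We are not aware of an earlier lower bound of this kind.

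That periodic controls produce motion along Lie brackets is classical [15], and brackets describe the effect of the data order on gradient descent [9]. Our upper bounds use the self-bounding property of the squared loss [19]. They also use that reweighted random nodes give accurate quadrature for smooth functions [1, 7], see also [14], and that the neural tangent kernel varies only at order $1/m$ [10].

### Notation

We write $|\cdot|$ for the Euclidean norm. For $z,z'\in(\mathbb R^d)^n$ we set
$$\langle z,z'\rangle=\frac1n\sum_i z_i\cdot z_i',\qquad \|z\|^2=\langle z,z\rangle,\qquad \|z\|_1=\frac1n\sum_i|z_i|.$$
Vector fields act on such tuples entrywise. The Jacobian of a field $U$ is $\nabla U$, and $[U,V]=(\nabla V)U-(\nabla U)V$. We put $Q=[-a,a]^d$ and $Q_1=[-a-1,a+1]^d$. Constants $c,C>0$ may change from line to line.

## 2. Preliminaries on Physics-Informed Neural Networks

We work in the setting of [16]. Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $u^*$ be the classical solution of
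$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

### Neural network model

Let $m=2n$ and $h=m^{-1/2}$. After sorting the neurons by their fixed output signs, the symmetrically initialized network of [16] is
$$F(x;\theta)=h\sum_{i=1}^n\big(\sigma(\theta_i^+\cdot x)-\sigma(\theta_i^-\cdot x)\big),\qquad \theta_i^\pm(0)=w_i .$$
The $w_i$ are independent standard Gaussians conditioned on $Q$. Expectation under this law is denoted by $\mathbb E$, and $(U,V)=\mathbb E[U\cdot V]$. We call $\theta_i^+$ and $\theta_i^-$ *twins*.

### Loss function and training algorithm

For $x\in\Omega$ set $\psi_x(w)=|w|^2\sigma''(w\cdot x)$ and $\bar f(x)=f(x)$. For $x\in\partial\Omega$ set $\psi_x(w)=\sigma(w\cdot x)$ and $\bar f(x)=0$. The residual
$$r(x;\theta)=\bar f(x)+h\sum_{i=1}^n\big(\psi_x(\theta_i^+)-\psi_x(\theta_i^-)\big)$$
equals $\Delta F+f$ in $\Omega$ and $F$ on $\partial\Omega$. An integration set $S$ consists of $b_\Omega$ interior points with weights $\lambda_x=1/b_\Omega$ and $b_{\partial\Omega}$ boundary points with weights $\lambda_x=\lambda/b_{\partial\Omega}$, where $\lambda>0$. Its empirical loss is
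$$E_S(\theta)=\sum_{x\in S}\lambda_x\,r(x;\theta)^2 .$$

Given sets $(S_t)_{t\ge0}$, the gradient step of size $\eta$ at time $t$ reads
$$\tilde\theta_i^\pm=\theta_i^\pm(t)\pm h\,U_t(\theta_i^\pm(t)),\qquad U_t=-2\eta\sum_{x\in S_t}\lambda_x\,r(x;\theta(t))\nabla\psi_x. \tag{1}$$
*Projected gradient descent* defines $\theta_i^\pm(t+1)$ as the projection of $\tilde\theta_i^\pm$ onto the closed ball with center $w_i$ and radius $ph$. Parameters in these balls are called *admissible*.

### Realizable solutions

The class $\mathcal F^p$ consists of the functions $u(x)=\mathbb E[v(w)\cdot x\,\sigma'(w\cdot x)]$ whose *transport mapping* $v$ satisfies $\sup|v|\le p$. For such $u$,
$$\bar f(x)+(v,\nabla\psi_x)=\begin{cases}\Delta u(x)-\Delta u^*(x),&x\in\Omega,\\ u(x)-u^*(x),&x\in\partial\Omega.\end{cases} \tag{2}$$
The approximation error is
$$\epsilon_p=\inf_{u\in\mathcal F^p}\Big(\sup_{\partial\Omega}|u-u^*|+\sup_\Omega|\Delta u-\Delta u^*|\Big).$$
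We call $u^*$ *realizable* if $u^*\in\mathcal F^\alpha$ for some $\alpha$. In that case $\epsilon_p=0$ for all $p\ge\alpha$.

## 3. Worst-Case Optimization Error of Projected GD for PINNs

The goal of this section is to show that, on a suitable realizable problem,
$$\sup_{(S_t)}\ \frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\ \asymp\ \frac1{\eta T}+\frac1m .$$

The lower bound rests on the following mechanism. When the integration points move slowly, the network nearly interpolates at them, and the loss is proportional to the square of their speed. By (1), twins are pushed by opposite vector fields. Over a closed cycle their first-order displacements cancel. The second-order displacement is a Lie bracket, which is the same for both twins. It drives them to the boundary of their common ball, where the projection presses them together. Coinciding twins contribute nothing to the network, so this undoes learning at a rate of order $h$ per cycle. A speed of order $h$, and hence a loss of order $h^2$, can then be sustained.

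### 3.1. Upper Bound

We use the regularity assumption of [16].

**Assumption 1.** The first four derivatives of $\sigma$ exist and are bounded.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold. There are $\eta_0,C>0$, depending only on $\sigma,d,a,\lambda,p$ and $\sup_\Omega|x|$, such that for every $\delta\in(0,1)$ the following holds with probability at least $1-\delta$. For all $\eta\le\eta_0$, all $T$ and all sequences $(S_t)$, projected gradient descent satisfies*
$$\frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le\frac{p^2}{\eta T}+C\Big(\frac{\log(e/\delta)}m+\epsilon_p^2\Big).$$

*Proof.* Choose $v$ with $\sup|v|\le p$ for which (2) is bounded by $\epsilon_p+h$ in absolute value, and set $\bar\theta_i^\pm=w_i\pm hv(w_i)$. The maps $x\mapsto v(w)\cdot\nabla\psi_x(w)$ are bounded and Lipschitz on $\Omega$ and on $\partial\Omega$, uniformly in $w\in Q$. Dudley's entropy bound and McDiarmid's inequality [4] therefore give, with probability at least $1-\delta$,
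$$\sup_x\big|\langle v(w),\nabla\psi_x(w)\rangle-(v,\nabla\psi_x)\big|\le Ch\sqrt{\log(e/\delta)} .$$
On the admissible set, which has diameter $2p$, the Hessian of $r(x;\cdot)$ has norm at most $Ch$. Taylor expansions of $r(x;\bar\theta)$ around $\theta(0)$ and around an admissible $\theta$ yield
$$\big|\nabla_\theta r(x;\theta)\cdot(\theta-\bar\theta)-r(x;\theta)\big|\le\varepsilon,\qquad \varepsilon:=\epsilon_p+Ch\sqrt{\log(e/\delta)} . \tag{3}$$
Hence $\nabla E_S(\theta)\cdot(\theta-\bar\theta)\ge E_S(\theta)-(1+\lambda)\varepsilon^2$. By the Cauchy–Schwarz inequality, $|\nabla E_S|^2\le C_0E_S$. As the projection is nonexpansive, we obtain for $\eta\le1/C_0$ that
$$|\theta(t+1)-\bar\theta|^2\le|\theta(t)-\bar\theta|^2-\eta E_{S_t}(\theta(t))+2\eta(1+\lambda)\varepsilon^2 .$$
Sum over $t$ and use $|\theta(0)-\bar\theta|\le p$. ∎

### 3.2. A Periodic Sequence of Integration Points

The lemmas in this and the next subsection are proved in the appendix.

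**Assumption 3.** The activation satisfies Assumption 1, is real analytic, and has $(\sigma''(0),\sigma'''(0))\neq(0,0)$.

Such an activation is not a polynomial. Examples are $\tanh$, the sigmoid, sine, cosine, softplus and Swish.

Let $d\ge3$ and let $\Omega$ be the unit ball. Our only boundary point is $\nu=(e_1+e_2+e_3)/\sqrt3$. For $j=1,2,3$, let $x_j$ be the vector of length $\ell$ in the direction $e_j-\nu/\sqrt3$. These three points form an equilateral triangle in $\nu^\perp$. The interior points will move on the lines $x_j(\xi)=x_j+\xi(\nu+x_j)$. We absorb the weights of the loss by setting
$$\Phi_{0,\xi}=\sqrt\lambda\,\nabla\psi_\nu,\qquad \varphi_0=0,\qquad \Phi_{j,\xi}=\tfrac1{\sqrt2}\nabla\psi_{x_j(\xi)},\qquad \varphi_j(\xi)=\tfrac1{\sqrt2}f(x_j(\xi)).$$
Write $\Phi_j=\Phi_{j,0}$ and $\Phi[y]=\sum_{j=0}^3y_j\Phi_j$ for $y\in\mathbb R^4$. Let $K$ be the Gram matrix $K_{jl}=(\Phi_j,\Phi_l)$.

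A permutation $\pi$ of the first three coordinates acts on vector fields by $(\pi U)(w)=\pi U(\pi^{-1}w)$. This action preserves $(\cdot,\cdot)$, fixes $\Phi_0$, and maps $\Phi_{j,\xi}$ to $\Phi_{\pi(j),\xi}$. Let $\tilde\Phi_j$ be the component of $\Phi_j$ orthogonal to $\Phi_0$. By symmetry, $k=(\tilde\Phi_j,\tilde\Phi_j)$ and $k'=(\tilde\Phi_j,\tilde\Phi_l)$ do not depend on the distinct indices $j,l\in\{1,2,3\}$.

**Lemma 4 (Choice of the problem).** *Under Assumption 3, there are $\ell\in(0,1/2)$ and a real analytic $f$, invariant under these permutations, such that:*

1. *$u^*\in\mathcal F^1$, $f(x_j)=0$ for $j=1,2,3$, and $s:=\varphi_1'(0)>0$;*
2. *$K$ is invertible, so that $k>|k'|$;*
3. *$k'\neq0$;*
4. *$[\Phi_2-\Phi_1,\Phi_3-\Phi_1]$ does not vanish identically.*

We fix this choice. Given an amplitude $\rho\in(0,1/4]$, consider the following $6$-periodic schedule in a time variable $\tau$. Phase $i$ is the interval $[i-1,i)$.

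| Phase | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Moving index $j$ | 2 | 2 | 3 | 3 | 1 | 1 |
| Direction | out | back | out | back | out | back |
| Held index $l$ | 1 | 3 | 2 | 1 | 3 | 2 |

For the moving index, $\xi_j(\tau)$ runs linearly from $0$ to $\rho$ ("out") or from $\rho$ to $0$ ("back"). All other $\xi_i(\tau)$ are zero. The indices in $I=\{0,j,l\}$ are called *active*. We define
$$N=\Big\lceil\frac1{\eta h\rho}\Big\rceil,\qquad S_t=\{x_j(\xi_j(t/N)),\ x_l,\ \nu\}, \tag{4}$$
where $j$ and $l$ are the moving and held indices at time $\tau=t/N$. Thus $b_\Omega=2$, $b_{\partial\Omega}=1$, and the period is $6N$.

To first order, the network responds by following a polygon $P\colon[0,6]\to\mathbb R^4$. It is given by $P(0)=0$ and $P'=\mp sK_I^{-1}e_j$. Here $K_I$ is the active block of $K$, the inactive entry of $P'$ is zero, and upper signs refer to outward phases. Taking inner products with the active fields shows that, equivalently,
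$$\Phi[P']=\pm s\,\frac{k'\tilde\Phi_l-k\tilde\Phi_j}{k^2-k'^2}. \tag{5}$$

**Lemma 5 (Closed orbit).** *We have $P(6)=0$, and the drift field*
$$B=\int_0^6\nabla\Phi[P'(\tau)]\,\Phi[P(\tau)]\,\mathrm d\tau$$
*is nonzero almost everywhere. For small $\rho$, there are a continuous $6$-periodic curve $A(\tau)$ of vector fields in $C^d(Q_1)$ and vectors $g(\tau)\in\mathbb R^4$, supported on the active indices, such that in every phase*
$$A'=\sum_j g_j\Phi_{j,\xi_j},\qquad \varphi_j(\xi_j)+(A,\Phi_{j,\xi_j})=0\quad\text{for all active }j. \tag{6}$$
*Moreover, $g=\rho P'+O(\rho^2)$ and $A=\Phi[y+\rho P]+O(\rho^2)$ in $C^d(Q_1)$, for a vector $y=O(\rho)$.*

The curve $A$ describes a linearized network of infinite width that interpolates at the current points. It must close up exactly, because $\rho$ will stay fixed while the effect that we exploit has size $h$.

### 3.3. Dynamics over One Period

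For the rest of Section 3 and the corresponding proofs, constants depend only on $\sigma,d,a,\lambda,p,\delta$ and the choice in Lemma 4. We take $\rho$ and $\eta$ below suitable constants, and assume $h\le\rho^6$ and $ph\le1$. By (4),
$$1\le\eta N\le \frac2{h\rho},\qquad \frac{\rho^2}{\eta N}\le h\rho^3 .$$

Point evaluations are uniformly bounded on the Hilbert space $H^d(Q)$. So the empirical measure of the $w_i$ has mean squared distance at most $C/n$ from its expectation in the dual space. By Markov's inequality, with probability at least $1-\delta/2$,
$$\Big|\frac1n\sum_i\phi(\omega_i)-\mathbb E\phi\Big|\le Ch\|\phi\|_{C^d(Q_1)}\quad\text{for all }\phi\text{ and all }\omega\text{ with }\max_i|\omega_i-w_i|\le ph. \tag{7}$$
We work on this event.

Introduce coordinates $z,q$ and midpoints $\omega$ by
$$\theta_i^\pm=w_i+h(q_i\pm z_i),\qquad\omega_i=w_i+hq_i .$$
Admissibility means $|q_i\pm z_i|\le p$. Set $r_0(\xi;t)=\sqrt\lambda\,r(\nu;\theta(t))$ and $r_j(\xi;t)=r(x_j(\xi);\theta(t))/\sqrt2$ for $j=1,2,3$. Let $\mathbf r_t\in\mathbb R^4$ have entries $r_j(\xi_j(t/N);t)$ at the active indices and $0$ at the inactive one. Then
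$$E_{S_t}(\theta(t))=|\mathbf r_t|^2,\qquad U_t=\sum_j\mu_{t,j}\Phi_{j,\xi_j(t/N)},\qquad\mu_t:=-2\eta\,\mathbf r_t .$$
Taylor expansion around $\omega_i$ gives
$$r_j(\xi;t)=\varphi_j(\xi)+\langle\Phi_{j,\xi}(\omega(t)),z(t)\rangle+O(h^2), \tag{8}$$
and turns the gradient step (1) into
$$\tilde z_i=z_i+U_t(\omega_i)+O(h^2|\mu_t|),\qquad \tilde q_i=q_i+h\nabla U_t(w_i)z_i+O(h^2|\mu_t|). \tag{9}$$
The projection then moves $\tilde q_i\pm\tilde z_i$ by the distance $d_i^\pm=(|\tilde q_i\pm\tilde z_i|-p)_+$. We set $R_t=\frac1n\sum_i(d_i^++d_i^-)$ and note that $R_t\le C|\mu_t|$.

Consider one period, starting from any admissible state, and count time $t=0,\dots,6N$ from its beginning. With sums over $0\le t<6N$, let
$$D=\eta\sum_t|\mathbf r_t|^2,\quad R=\sum_tR_t,\quad\Lambda=\sum_t|\mu_t|,\quad \Xi=\sqrt D+R+\sqrt h,\quad\Theta=\rho^2+\Xi .$$
Further, let $M_t=\sum_{t'<t}\mu_{t'}$ and $\bar r(t)=(r_j(0;t))_{j=0}^3$. The initial slopes are $s_j=\partial_\xi r_j(0;0)$, and we put $\kappa=s_1/s$. Then $\kappa=1+O(\|z(0)\|)$.

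**Lemma 6 (Response of the network).** *We have $\Lambda\le C(\rho+\Xi)$ and*
$$M_t=\kappa\rho\,P(t/N)+O(\Theta),\qquad0\le t\le6N .$$

In words, the network follows a multiple of the polygon unless it incurs loss or is projected. Both of these will decrease our Lyapunov function.

To compare the network with the closed orbit, set $A_t=A(t/N)$ and $\mu_t^\circ=\int_{t/N}^{(t+1)/N}g\,\mathrm d\tau$. Define the quadrature errors
$$\chi_{t,j}=\big\langle A_t(\omega(t)),\Phi_{j,\xi_j(t/N)}(\omega(t))\big\rangle-\big(A_t,\Phi_{j,\xi_j(t/N)}\big).$$
For fixed $q^\circ$ with $\max_i|q_i^\circ|\le p$, define
$$G_j(t)=\langle q(t)-q^\circ,\nabla\Phi_j(w)z(t)\rangle,\qquad H(t)=G(t)\cdot K^{-1}\bar r(t).$$
The quantity $H(t)$ is a bounded function of the state $\theta(t)$ alone.

**Lemma 7 (Finite-width effects).** *We have*
$$\sum_t\chi_t\cdot(\mu_t-\mu_t^\circ)=O\big(h(\rho^3+\Xi)\big), \tag{10}$$
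$$\sum_t\langle q(t)-q^\circ,\nabla U_t(w)z(t)\rangle=\kappa^2\rho^2\langle q(0)-q^\circ,B(w)\rangle+H(6N)-H(0)+O(\rho^3+\Xi). \tag{11}$$

### 3.4. Lower Bound for Projected Gradient Descent

**Theorem 8 (Persistent loss).** *Let Assumption 3 hold, let $d\ge3$ and $a,\lambda>0$, and let $\Omega$ be the unit ball. Take $f$ from Lemma 4, so that $u^*\in\mathcal F^1$. For every $p>0$ and $\delta\in(0,1)$, there are $\rho,c,\eta_0,m_0>0$ with the following property. If $m\ge m_0$ is even and $\eta\le\eta_0$, then with probability at least $1-\delta$, projected gradient descent with the integration sets (4) satisfies*
$$\frac1{6N}\sum_{t=6Ni}^{6N(i+1)-1}E_{S_t}(\theta(t))\ge\frac cm\qquad\text{for all }i=0,1,2,\dots$$

*Proof.* We show that $\|z\|$ is small at the start of every period, and that this forces a loss.

**Choice of constants.** Choose $\varepsilon_0\in(0,p]$ so that $\|z\|\le\varepsilon_0$ at the start of a period implies $\kappa\in[1/2,3/2]$. Set $\beta=\varepsilon_0^2/(32p^2)$. By Lemma 5, there is $B_0>0$ with $\mathbb P(|B(w)|<B_0)\le\varepsilon_0^2/(16p^2)$. For large $m$, with probability at least $1-\delta/2$, at most a fraction $\varepsilon_0^2/(8p^2)$ of the $w_i$ satisfy $|B(w_i)|<B_0$. We work on this event as well.

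For $\gamma\in(0,p)$, let $q_i^\circ=(p-\gamma)B(w_i)/|B(w_i)|$. Admissibility gives $|q_i|^2+|z_i|^2\le p^2$, hence $p-|q_i|\ge|z_i|^2/(2p)$. Whenever $\|z\|\ge\varepsilon_0/2$, it follows that
$$\langle q-q^\circ,B(w)\rangle\le\frac1n\sum_i|B(w_i)|\Big(\gamma-\frac{|z_i|^2}{2p}\Big)\le\gamma\sup_Q|B|-\frac{B_0\varepsilon_0^2}{16p}\le-\frac{B_0\varepsilon_0^2}{32p}, \tag{12}$$
where we fix $\gamma$ small enough for the last inequality. Below, $\rho$ is chosen small in terms of these constants, and then $m_0$ large.

Consider the Lyapunov function
$$V(t)=\|z(t)-A_t(\omega(t))\|^2+\beta\|q(t)-q^\circ\|^2 .$$
We split its increment into three parts.

**Gradient step.** Replace $(z,q,A_t)$ by $(\tilde z,\tilde q,A_{t+1})$, keeping the argument $\omega=\omega(t)$. By (6) and (9), the tuple $z-A_t(\omega)$ changes by
$$\sum_j(\mu_t-\mu_t^\circ)_j\,\Phi_{j,\xi_j(t/N)}(\omega)+O\big(h^2|\mu_t|+\rho^2/N^2\big).$$
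Only active indices contribute. For these, (6) and (8) give
$$\big\langle z-A_t(\omega),\Phi_{j,\xi_j(t/N)}(\omega)\big\rangle=\mathbf r_{t,j}-\chi_{t,j}+O(h^2).$$
We have $2\mathbf r_t\cdot\mu_t=-4\eta|\mathbf r_t|^2$. Since $|\mu_t^\circ|\le C\rho/N$, we also have $2|\mathbf r_t||\mu_t^\circ|\le\eta|\mathbf r_t|^2+C\rho^2/(\eta N^2)$. For small $\eta_0$, the quadratic term $C|\mu_t|^2$ is at most $\eta|\mathbf r_t|^2$. Using (9) for $q$ as well, the change of $V$ is at most
$$-2\eta|\mathbf r_t|^2-2\chi_t\cdot(\mu_t-\mu_t^\circ)+2\beta h\langle q-q^\circ,\nabla U_t(w)z\rangle+C\Big(\frac{\rho^2}{\eta N^2}+\frac{h^2}N+h^2|\mu_t|\Big). \tag{13}$$

**Projection.** Let $A^i=A_{t+1}(\omega_i(t))$, so that $|A^i|\le C\rho\le\gamma/2$. The $i$-th summand of $V$ can be written as
$$(1-\beta)|z_i-A^i|^2+\frac\beta2\sum_\pm\big|(q_i\pm z_i)-(q_i^\circ\pm A^i)\big|^2 .$$
Twins are projected onto the same ball, so $|z_i|$ does not increase. The first term therefore grows by at most $C\rho(d_i^++d_i^-)$. The points $q_i^\circ\pm A^i$ have norm at most $p-\gamma/2$. Projecting onto the ball of radius $p$ over a distance $d_i^\pm$ lowers the squared distance to such a point by at least $\gamma d_i^\pm$. So the change of $V$ is at most $(C\rho-\beta\gamma/2)R_t$.

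**Update of the midpoints.** Replacing $\omega(t)$ by $\omega(t+1)$ changes $V$ by at most
$$Ch\|q(t+1)-q(t)\|_1\le C(h^2|\mu_t|+hR_t).$$

**Summing over a period.** Let $W=V-2\beta hH$. We add the three contributions over one period and apply Lemma 7 to (13). Since $h^2(1+\Lambda)\le Ch\Xi$, we get for small $\rho$
$$W(6N)-W(0)\le-2D-\frac{\beta\gamma}4R+2\beta h\kappa^2\rho^2\langle q(0)-q^\circ,B(w)\rangle+Ch\big(\rho^3+\sqrt D+R+\sqrt h\big).$$
Now $Ch\sqrt D\le D+C^2h^2$, $Ch\le\beta\gamma/4$ and $\sqrt h\le\rho^3$. Hence
$$W(6N)-W(0)\le h\rho^2\big(2\beta\kappa^2\langle q(0)-q^\circ,B(w)\rangle+C\rho\big). \tag{14}$$

**Induction over the periods.** At all times, for small $\rho$,
$$\big|W-\|z\|^2\big|\le4p^2\beta+C\rho\le\varepsilon_0^2/4 .$$
We claim that $W\le\frac34\varepsilon_0^2$ at the start of every period. This holds initially, where $z=0$. Suppose that it holds at the start of some period. Then $\|z\|\le\varepsilon_0$, so $\kappa\in[1/2,3/2]$.

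If $W\le\varepsilon_0^2/2$, the claim persists because (14) is at most $Ch\rho^2$. If $W>\varepsilon_0^2/2$, then $\|z\|\ge\varepsilon_0/2$, and (12) makes the right-hand side of (14) negative for small $\rho$. This proves the claim. In particular, $\kappa\ge1/2$ in every period.

**Lower bounding the loss.** Since $P(1)\ne0$ and $R\le C\Lambda$, Lemma 6 gives in every period
$$c\rho\le|M_N|+C\Theta\le C\big(\Lambda+\sqrt D+\rho^2\big).$$
By the Cauchy–Schwarz inequality, $\Lambda\le2\sqrt{6\eta ND}$. For small $\rho$, we conclude that $D\ge c\rho^2/(\eta N)$. The average loss over the period is
$$\frac D{6\eta N}\ge\frac{c\rho^2}{(\eta N)^2}\ge \frac{c\rho^4}m . \qquad ∎$$

**Corollary 9 (Worst-case rate).** *In the setting of Theorem 8, let $p\ge1$, and decrease $\eta_0$ so that Theorem 2 applies. With probability at least $1-2\delta$, for all $T\ge1/\eta$,*
$$c\Big(\frac1{\eta T}+\frac1m\Big)\le\sup_{(S_t)}\ \frac1T\sum_{t=0}^{T-1}E_{S_t}(\theta(t))\le C\Big(\frac1{\eta T}+\frac1m\Big).$$
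*The lower bound is attained by a sequence that does not depend on the initialization.*

*Proof.* The upper bound is Theorem 2 with $\epsilon_p=0$. For the lower bound, first repeat a fixed set $S$ containing an interior point where $f\neq0$. Then $\sqrt{E_S}$ starts at a positive constant and changes by at most $C\eta$ per step. So the average loss is at least $c/(\eta T)$. If $T<6N$, this is at least $c/m$. If $T\ge6N$, the sequence (4) gives $c/m$ by Theorem 8. Take the sequence with the larger bound. ∎

**Remark 10 (Scope).** The constants depend on $p$ and $\delta$, and the sequence (4) depends on $p,\delta,m$ and $\eta$. We do not treat radii that grow with $m$, and we do not claim that the term $\epsilon_p^2$ is optimal. The restriction $d\ge3$ supplies the permutation symmetry used in the construction.

## 4. The Role of the Nonlinearity and the Projection

A loss of order $1/m$ is also what Monte Carlo approximation would suggest. The next result rules out this explanation of Theorem 8. The *linearized network* is the first-order Taylor expansion of $F$ in $\theta$ at $\theta(0)$.

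**Theorem 11 (Origin of the width term).** *Let $\sigma$ be real analytic, $\Omega$ bounded, $u^*\in\mathcal F^\alpha$ and $p>\alpha$. For $\delta,\zeta\in(0,1)$, there are $c,C,\eta_0,m_0>0$ such that for even $m\ge m_0$ the following hold with probability at least $1-\delta$, for all $\eta\le\eta_0$ and all sequences $(S_t)$.*

1. *There is an admissible $\bar\theta$ with $E_S(\bar\theta)\le Cm^{-2}$ for every integration set $S$.*
2. *For every $T$, projected gradient descent for the linearized network has average loss at most $p^2/(\eta T)+Ce^{-c\log^2m}$.*
3. *If $\eta T\le m^{2-\zeta}$, gradient descent for the network $F$ without projection has average loss at most $(\alpha^2+1)/(\eta T)$.*

For the problem of Theorem 8 and $p>1$, part 1 shows that the regret against the best admissible network is at least $cT/m$ for $T\ge6N$. Part 3 shows that the projection can do harm. On the sequence (4), at time $\eta T\approx m^{2-\zeta}$, it increases the average loss by a factor of at least $cm^{1-\zeta}$.

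*Proof.* **Reduction to polynomials.** Let $L=\lceil\log^2m\rceil$ and $Q'=[-a-L^{-2},a+L^{-2}]^d$. We write $\mathcal B$ for any bound of the form $C(\log m)^C$. For a polynomial $\phi$ of degree at most $L$, the inequalities of Nikolskii, Markov and Chebyshev [8], applied in each variable, give
$$\sup_Q|\phi|\le CL^d\|\phi\|_{L^2(Q)},\qquad\sup_Q|\nabla\phi|\le CL^2\sup_Q|\phi|,\qquad\sup_{Q'}|\phi|\le C\sup_Q|\phi| .$$
Choose a vector $\mathbf g$ of such polynomials whose gradients are an orthonormal basis of $\{\nabla\phi:\deg\phi\le L\}$ for $(\cdot,\cdot)$. Let $\Psi(w)$ be the matrix with these gradients as columns. Then $\|\Psi\|_{C^2(Q')}\le\mathcal B$.

The functions $\psi_x$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $Q_1$. Truncating their Chebyshev expansions gives vectors $\hat\psi_x$ with
$$\nabla\psi_x=\Psi\hat\psi_x+O(\varepsilon)\ \text{ on }Q_1,\qquad\varepsilon=e^{-cL}.$$
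By orthonormality, $|\hat\psi_x|\le C$. Let $v$ be a transport mapping of $u^*$ with $\sup|v|\le\alpha$, and let $\bar Y=\mathbb E[\Psi^Tv]$. Bessel's inequality gives $|\bar Y|\le\alpha$, and (2) gives $\bar f(x)=-\hat\psi_x\cdot\bar Y+O(\varepsilon)$.

Set $\Sigma_t=\frac1m\sum_{i,\pm}(\Psi^T\Psi)(\theta_i^\pm(t))$ and $\hat Y=\frac1n\sum_i\Psi(w_i)^Tv(w_i)$. A second moment bound shows that, with probability at least $1-\delta$,
$$|\Sigma_0-\mathrm{Id}|+|\hat Y-\bar Y|\le\mathcal Bh .$$

**Parts 1 and 2.** Put $\bar z_i=v(w_i)+\Psi(w_i)\Sigma_0^{-1}(\bar Y-\hat Y)$ and $\bar\theta_i^\pm=w_i\pm h\bar z_i$. Then $|\bar z_i|\le\alpha+\mathcal Bh\le p$ for large $m$, and $\frac1n\sum_i\Psi(w_i)^T\bar z_i=\bar Y$. So the residual of the linearized network at $\bar\theta$ is
$$\bar f(x)+\langle\nabla\psi_x(w),\bar z\rangle=O(\varepsilon)$$
for all $x$. The expansion behind (8) gives $r(x;\bar\theta)=O(h^2)$, which is part 1. For the linearized network, (3) holds with right-hand side $O(e^{-cL})$. The rest of the proof of Theorem 2 gives part 2.

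**Part 3.** Along the unprojected iterates, let $E_t=E_{S_t}(\theta(t))$, $D_t=\eta\sum_{t'<t}E_{t'}$ and $l_t=\eta\sqrt{E_t}$. Define
$$Y_t=h\sum_i\big(\mathbf g(\theta_i^+(t))-\mathbf g(\theta_i^-(t))\big)-\bar Y .$$
We prove by induction that, for $t\le T$,
$$|Y_t|^2+D_t\le\alpha^2+1,\qquad\max_i|z_i(t)|\le m^{\zeta/8},\qquad\theta_i^\pm(t)\in Q'. \tag{15}$$
This holds at $t=0$. Assume it up to a time $t^*<T$, and let $t\le t^*$. All $o(1)$ terms below refer to $m\to\infty$ and are uniform in $t^*$, $\eta$ and $(S_t)$.

By (15), $r(x;\theta(t))=\hat\psi_x\cdot Y_t+O(\sqrt m\,\varepsilon)$, so $E_t\le C$. Consequently $\sum_tl_t^2\le C$ and $\sum_tl_t\le C\sqrt{\eta T}\le Cm^{1-\zeta/2}$. Also $\|U_t\|_{C^1(Q_1)}\le Cl_t$.

Twins move with opposite signs in (1). Hence, for smooth $\phi$, the average $\frac12(\phi(\theta_i^+)+\phi(\theta_i^-))$ changes in step $t$ by at most
$$C\|\phi\|_{C^2}\,h^2l_t\,(1+|z_i(t)|).$$
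Its total variation up to time $t^*+1$ is at most $C\|\phi\|_{C^2}m^{-3\zeta/8}$. The choice $\phi(w)=w$ controls the midpoints. Together with $|z_i(t^*+1)|\le m^{\zeta/8}+C$, it gives $\theta_i^\pm(t^*+1)\in Q'$. We may therefore take $\phi=\Psi^T\Psi$ and $\phi=\Psi$, with norms over $Q'$. It follows that $\Sigma_t$ and $\bar\Psi_{i,t}=\frac12\sum_\pm\Psi(\theta_i^\pm(t))$ have total variation $o(1)$. In particular, $\Sigma_t=\mathrm{Id}+o(1)$ up to time $t^*+1$.

Let $\hat\mu_t=-2\eta\sum_{x\in S_t}\lambda_xr(x;\theta(t))\hat\psi_x$. Then $|\hat\mu_t|\le Cl_t$ and $U_t=\Psi\hat\mu_t+O(\varepsilon l_t)$. Moreover,
$$Y_{t+1}-Y_t=\Sigma_t\hat\mu_t+O\big(\mathcal B(hl_t^2+\varepsilon l_t)\big),\qquad Y_t\cdot\hat\mu_t=-2\eta E_t+O(\sqrt m\,\varepsilon l_t). \tag{16}$$
The remainders sum to $o(1)$. So the increment of $Y_t^T\Sigma_t^{-1}Y_t$ is at most $-4\eta E_t+C\eta^2E_t$, up to terms that sum to $o(1)$. For small $\eta_0$, this gives $|Y_{t^*+1}|^2+D_{t^*+1}\le\alpha^2+o(1)$.

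Finally, multiply the first identity in (16) by $\Sigma_t^{-1}$ and sum by parts. This shows that the partial sums of $\hat\mu_t$ are bounded. A second summation by parts gives
$$|z_i(t^*+1)|=\Big|\sum_t\bar\Psi_{i,t}\hat\mu_t\Big|+o(1)\le\mathcal B\le m^{\zeta/8}.$$
This completes the induction, and part 3 follows from the bound on $D_T$. ∎

## Appendix

*Proof of Lemma 4.* We show that properties 2–4 hold for all small $\ell>0$, and then choose $f$.

**Property 2.** Suppose that $\Phi[y]=0$ on $Q$, and hence on $\mathbb R^d$. Applying the transposition $(12)$ and subtracting gives $(y_1-y_2)(\Phi_1-\Phi_2)=0$. As $\sigma''$ is not constant, $\Phi_1\ne\Phi_2$. Thus $y_1=y_2$, and likewise $y_2=y_3$. It follows that
$$\sqrt{2\lambda}\,y_0\,\sigma(w\cdot\nu)+y_1|w|^2\sum_{j=1}^3\sigma''(w\cdot x_j)$$
is constant. Taking $w$ parallel to $\nu$ gives $y_0=0$, since $\sigma$ is not a polynomial. If $y_1\ne0$, taking $w$ parallel to $x_1$ gives $\sigma''(2t)+2\sigma''(-t)=0$ for all $t$. Comparing Taylor coefficients shows that $\sigma''$ is linear, a contradiction.

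**Property 3.** Suppose first that $\sigma''(0)\neq0$. As $\ell\to0$, the fields $\Phi_1,\Phi_2,\Phi_3$ converge to the same nonzero multiple of $w$. This field is not a multiple of $\Phi_0$, so $k'$ has a positive limit.

If $\sigma''(0)=0$, then $\sigma'''(0)\neq0$ and $\sqrt2\,\Phi_j=\sigma'''(0)\nabla(|w|^2\,w\cdot x_j)+O(\ell^2)$. Since $x_1+x_2+x_3=0$, we obtain
$$k-k'=\tfrac12\mathbb E|\Phi_1-\Phi_2|^2\ge c\ell^2,\qquad k+2k'=\tfrac13\mathbb E|\tilde\Phi_1+\tilde\Phi_2+\tilde\Phi_3|^2=O(\ell^4).$$
So $k'<0$ for small $\ell$.

**Property 4.** Let $j\ge1$ be minimal with $\sigma^{(j+2)}(0)\ne0$. Put $\hat x_i=x_i/\ell$ and $t_i=w\cdot\hat x_i$. Up to $O(\ell^{2j+1})$, the bracket is a fixed nonzero multiple of
$$\ell^{2j}\sum_{\rm cyc}\big[\nabla(|w|^2t_1^j),\nabla(|w|^2t_2^j)\big].$$
The nonzero field $Z=t_1\hat x_2-t_2\hat x_1$ is unchanged by cyclic shifts of the indices. For $j=1$, direct differentiation shows that each summand equals $4|w|^2Z$. For $j\ge2$, view the sum as a polynomial in the coordinate $w\cdot\nu$. Its coefficient of degree four is
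$$\sum_{\rm cyc}[\nabla t_1^j,\nabla t_2^j]=-\tfrac12j^2(j-1)\sum_{\rm cyc}(t_1t_2)^{j-2}\,Z .$$
This is nonzero at $(t_1,t_2,t_3)=(1,-1,0)$.

**Property 1.** Infinitely many Taylor coefficients of $\sigma$ of one parity $\iota\in\{0,1\}$ are nonzero. Let $\varrho$ be the density of $w_i$, and let $\vartheta$ be bounded and supported in $[0,a]$. Take $v=\nu\,\vartheta(|w|)/\varrho$ if $\iota=1$, and $v=w\,\vartheta(|w|)/\varrho$ if $\iota=0$. These bounded transport mappings give real analytic functions of the form $u(x)=(\nu\cdot x)^\iota\phi(|x|)$.

For $j\ge1$ of parity $\iota$, the $j$-th Taylor coefficient of $t\mapsto u(t\nu)$ is a nonzero multiple of
$$\sigma^{(j)}(0)\int_0^a\vartheta(\tau)\tau^{j+d-1-\iota}\,\mathrm d\tau .$$
Distinct moments are linearly independent functionals of $\vartheta$, so these $u$ form an infinite-dimensional space. Choose two independent elements with $\phi(1)=0$.

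Their Laplacians have the form $(\nu\cdot x)^\iota\phi_1(|x|)$ and $(\nu\cdot x)^\iota\phi_2(|x|)$. They are independent, by uniqueness for the Dirichlet problem. Hence the Wronskian of the analytic functions $\phi_1,\phi_2$ is nonzero at arbitrarily small $\ell$. At such an $\ell$, choose a linear combination with a simple zero if $\iota=0$, and one that does not vanish if $\iota=1$. In both cases, $f=-\Delta u$ has a simple zero along $x_j(\xi)$ at $\xi=0$. Multiplying by a small constant of the right sign gives property 1. ∎

*Proof of Lemma 5.* Let $c_0=s/(k^2-k'^2)$. By (5), the first vertices of the polygon $c_0^{-1}\Phi[P]+k'\tilde\Phi_3$ are
$$V_0=k'\tilde\Phi_3,\qquad V_1=k'(\tilde\Phi_1+\tilde\Phi_3)-k\tilde\Phi_2,\qquad V_2=k'\tilde\Phi_1,$$
and $V_{i+2}=(123)V_i$. So the polygon is closed, and $P(6)=0$. Integrating along its edges gives
$$B=\frac{c_0^2}2\sum_{i=0}^5[V_i,V_{i+1}]=c_0^2k'(k+k')\sum_{\rm cyc}[\tilde\Phi_1,\tilde\Phi_2]=c_0^2k'(k+k')\,[\Phi_2-\Phi_1,\Phi_3-\Phi_1].$$
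By Lemma 4, this analytic field is not identically zero. So its zero set is null.

We next construct $A$ in phase 1. Differentiating the constraints in (6) gives
$$K_I(\tau)\,g=-\rho\big(\varphi_2'(\xi_2)+(A,\partial_\xi\Phi_{2,\xi_2})\big)e_2, \tag{17}$$
where $K_I(\tau)=K_I+O(\rho)$ is the Gram matrix of the active fields. With $g$ defined by (17), the first equation in (6) is an affine differential equation in $C^d(Q_1)$. Solve it from $A(0)=\Phi[y]$, where $y_1=y_2$. Then $g$ is affine in $y$, and its constant and linear parts are $O(\rho)$. We impose the three conditions
$$(Ky)_0=0,\qquad(Ky)_1=0,\qquad y_1+\int_0^1g_1\,\mathrm d\tau=y_3 .$$
For $\rho=0$, they force $y_1=y_2=y_3$, then $Ky=0$ by symmetry, and so $y=0$. For small $\rho$, they therefore have a unique solution, and $y=O(\rho)$. Since $(Ky)_2=(Ky)_1=0$, the constraints hold at $\tau=0$, and thus throughout the phase.

By the third condition, $\Phi_1$ and $\Phi_3$ have the same coefficient in $A(1)$. So $A(1)$ is invariant under $(13)$. We can therefore continue by $A(\tau)=(13)A(2-\tau)$, which solves (6) in phase 2. As $A(0)$ is invariant under $(12)$, we get $A(2)=(13)(12)A(0)=(123)A(0)$. Setting $A(\tau+2)=(123)A(\tau)$ gives a continuous solution of period $6$. The expansions of $g$ and $A$ follow from (17) and $A=O(\rho)$. ∎

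*Proof of Lemma 6.* The mean value theorem, (1) and (7) give, for every $j$ and $\xi\in[0,\rho]$,
$$r_j(\xi;t+1)-r_j(\xi;t)=(K\mu_t)_j+O(\rho|\mu_t|+R_t). \tag{18}$$
Fix a phase. In this proof, we use its active set $I$ to define $\mathbf r_t$ also at its final time. On $I$, we then have
$$\mathbf r_{t+1}=(\mathrm{Id}-2\eta K_I)\mathbf r_t+O(\rho|\mu_t|+R_t+\rho/N). \tag{19}$$
Since $R_t\le C|\mu_t|$, this implies
$$\big||\mathbf r_{t+1}|^2-|\mathbf r_t|^2\big|\le C\Big(\eta|\mathbf r_t|^2+\frac{\rho^2}{\eta N^2}\Big).$$
The minimum of $|\mathbf r_t|^2$ over the phase is at most $D/(\eta N)\le D$. Hence $|\mathbf r_t|\le C\Xi$ throughout the phase, including both endpoints.

For small $\eta$ and $\rho$, (19) also gives $|\mathbf r_{t+1}|\le|\mathbf r_t|-c|\mu_t|+C(R_t+\rho/N)$. Summing over each of the six phases proves $\Lambda\le C(\rho+\Xi)$.

Summing (18) now yields
$$\bar r(t)-\bar r(t')=K(M_t-M_{t'})+O(\Theta). \tag{20}$$
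Moreover, $\partial_\xi r_j(\xi;t)=s_j+O(\rho+\Lambda)$. For active $j$, it follows that $\bar r_j(t)=-s_j\xi_j(t/N)+O(\Theta)$.

Consider a phase that starts at $t_0$ and has moving index $j$. The vector $M_t-M_{t_0}$ is supported on $I$. So the active rows of (20) give
$$M_t-M_{t_0}=\frac{s_j}s\,\rho\,\big(P(t/N)-P(t_0/N)\big)+O(\Theta). \tag{21}$$
By (5), (20) and (21), the inactive entry of $\bar r$ changes over the phase by
$$\mp\frac{k'}{k+k'}\,\rho s_j+O(\Theta).$$
Index 1 is held in phases 1 and 4, so $\bar r_1(N)$ and $\bar r_1(3N)$ are $O(\Theta)$. It is inactive in phases 2 and 3. Since $k'\ne0$, we obtain $\rho(s_2-s_3)=O(\Theta)$. The same argument for index 2 in phases 4 and 5 gives $\rho(s_3-s_1)=O(\Theta)$. We may thus replace $s_j$ by $s_1$ in (21) and sum over the phases. ∎

*Proof of Lemma 7.* By (7), $|\chi_t|\le Ch\rho$. If $\Xi>\rho$, then $\Lambda+\rho\le C\Xi$. Both claims then follow by bounding each term separately, using $|H(6N)-H(0)|\le C\Lambda$. So assume $\Xi\le\rho$, which gives $\Lambda+\Theta\le C\rho$.

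Suppose that $X\colon[0,6]\to\mathbb R^4$ is bounded by $L$ and $L$-Lipschitz. Lemma 6 and summation by parts give
$$\sum_tX(t/N)\cdot\mu_t=\kappa\rho\int_0^6X\cdot P'\,\mathrm d\tau+O(L\Theta). \tag{22}$$
By Lemma 5, the same holds for $\mu_t^\circ$ with $\kappa$ replaced by $1$.

**Proof of (10).** Let $\Gamma_{jl}=\langle\Phi_j(\omega(0)),\Phi_l(\omega(0))\rangle-K_{jl}$. This matrix is symmetric and of size $O(h)$. The midpoints move by $O(h\rho)$ during the period. So (7) and Lemma 5 give
$$\chi_t=\Gamma\big(y+\rho P(t/N)\big)+O(h\rho^2).$$
The remainder contributes $O(h\rho^3)$ to (10). By (22), the main term contributes
$$(\kappa-1)\rho\int_0^6\Gamma(y+\rho P)\cdot P'\,\mathrm d\tau+O(h\rho\Theta).$$
The integral vanishes, because $\Gamma$ is symmetric and $P$ is closed.

**Proof of (11).** All fields below are evaluated at $w$. By (9) and Lemma 6, we have in $\|\cdot\|_1$
$$q(t)=q(0)+O(\Xi),\qquad z(t)=z(0)+\kappa\rho\,\Phi[P(t/N)]+O(\Theta). \tag{23}$$
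Put $\bar q=q(0)-q^\circ$ and $\bar U=\sum_tU_t$. The entries of $q$ and $z$ are bounded, and $U_t=\Phi[\mu_t]+O(\rho|\mu_t|)$ in $C^1$. So the left-hand side of (11) equals
$$\langle\bar q,\nabla\bar U\,z(0)\rangle+\kappa\rho\sum_t\big\langle\bar q,\nabla\Phi[\mu_t]\,\Phi[P(t/N)]\big\rangle+O(\rho\Theta). \tag{24}$$
By (22), the second term is $\kappa^2\rho^2\langle\bar q,B\rangle+O(\rho\Theta)$.

For the first term, expand $\Phi_{j,\xi}$ in $\xi$. In $C^1$, this gives
$$\bar U=\Phi[M_{6N}]+\sum_j\Big(\sum_t\xi_j(t/N)\mu_{t,j}\Big)\partial_\xi\Phi_{j,0}+O(\rho^3).$$
By symmetry, $P_j'$ takes opposite values in the two phases in which $j$ moves. Hence $\int_0^6\xi_jP_j'\,\mathrm d\tau=0$, and (22) yields $\bar U=\Phi[M_{6N}]+O(\rho\Theta)$. The first term of (24) is therefore $G(0)\cdot M_{6N}+O(\rho\Theta)$.

It remains to identify this with the increment of $H$. By (9), $z(6N)-z(0)=\bar U+O(\Xi)$ in $\|\cdot\|_1$. Together with (7) and (8), this gives
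$$\bar r(6N)-\bar r(0)=KM_{6N}+O(\rho^3+\Xi).$$
By (23), $G(6N)-G(0)=O(\Theta)$. Each entry of $\bar r$ is $O(\Theta)$ at some time of the period and varies by $O(\Lambda)$, so $\bar r(6N)=O(\rho)$. Consequently,
$$H(6N)-H(0)=G(0)\cdot M_{6N}+O(\rho^3+\Xi),$$
which proves (11). ∎
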